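# The Oracle Complexity of Finding Regions of Heterogeneity in Decision-Making

Claude

*Autonomous unpublished manuscript*

## Abstract

When each case is decided by one judge or one doctor, the types of cases on which decision-makers disagree must be inferred by pooling many short caseloads. Lim et al. (2021) gave a causal objective for this task and proposed to optimize it by repeated calls to a supervised learner. We determine how many calls are needed. Suppose each decision-maker handles $R$ cases, and we have an exact learner for a class of $M$ regions that each cover at least half of the cases. Producing a bounded shortlist that contains an $\epsilon$-optimal region then takes
$$M^{1/(1+16(R-1)\epsilon^2)+o(1)}$$
calls in the worst case. For smaller regions we determine the exponent up to a factor $1-8\epsilon$. The denominator is the design effect of cluster sampling. The upper bound comes from a new algorithm that allows arbitrary decision policies. The lower bound holds for every adaptive black-box method, even when cases are assigned at random. It follows that exhaustive search succeeds with $O(1/\epsilon)$ cases per decision-maker, whereas any polynomial saving requires $\Theta(1/\epsilon^2)$. For classes of VC dimension $d$, polynomially many calls suffice if and only if each decision-maker handles $\Omega(d/\log d)$ cases.

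## 1 Introduction

Variation between decision-makers is a long-standing concern in medicine and law. The data available to study it typically contain many decision-makers, or "agents", with few cases each, and no case is decided twice. Lim et al. (2021) showed how to define, from such data, the region of cases where the choice of agent matters most. Their algorithm alternates between grouping the agents and fitting a region with a supervised learner. Any learner can be used, and no model of an individual agent is required. Their guarantee covers two groups of agents who agree outside a region, with one group saying yes more often throughout it. They do not claim to find a global optimum. They suggest that the method should scale to rich feature spaces because supervised learners do.

In this work, we ask whether finding the region is in fact as easy as supervised learning. We grant a perfect learner and count how often it must be called. The difficulty is circular: fitting a region requires knowing which agents are lenient on it, and knowing this requires the region. If agents who are lenient on some cases are strict on others, their overall rates give no starting point.

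Section 2 states our main theorem, which gives the exponent of the number of calls in terms of the caseload and the accuracy. Section 3 gives an algorithm that attains this exponent without assumptions on the agents' policies. Section 4 gives the lower bound. It also shows that when agents can be arbitrarily specialized, nearly exhaustive search is needed however long the caseloads are. All proofs are in Appendix A.

Our lower bounds are worst-case statements about methods that use the learner as a black box. They do not exclude faster methods for particular classes of regions or for favorable populations. We report no experiments.

## 2 Characterizing Heterogeneity from a Computational Perspective

### 2.1 Notation

We draw $N$ agents independently from a population. Given agent $a$, we observe $R\ge2$ independent and identically distributed cases $(x_{aj},y_{aj})$, with context $x_{aj}$ and decision $y_{aj}\in\{0,1\}$. We write $n=NR$, and $\mathbb P(X,A,Y)$ for the law of one agent with one of its cases.

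Let $f(x)=\mathbb E[Y\mid X=x]$ and $r=Y-f(X)$. As in the analysis of Lim et al., we take $f$ to be known. Section 3.2 allows an estimate instead. For a bounded function $u$ of the context, put
$$b_u(a)=\mathbb E[r\,u(X)\mid A=a],$$
and write $b_S$ when $u=\mathbf 1_S$. For a region $S$ and a grouping $G$ that maps agents to $\{0,1\}$, the objective of Lim et al. is
$$Q(S,G)=\mathbb E[r\,G(A)\mid X\in S]=\frac{\mathbb E[(2G(A)-1)\,b_S(A)]}{2\,\mathbb P(S)},\qquad L(S)=\max_G Q(S,G)=\frac{\mathbb E|b_S(A)|}{2\,\mathbb P(S)}.\tag{1}$$
Here we used $\mathbb E\,b_S(A)=0$. Since $\mathbb E[|r|\mid X]\le1/2$, we have $|Q|\le1/4$. Lim et al. show that, without unmeasured confounding, $L(S)$ measures the causal effect of reassigning the cases in $S$.

The class $\mathcal S$ consists of the admissible regions, so $\mathbb P(S)\ge\beta$ for all $S\in\mathcal S$, where $0<\beta\le1/2$. Unless stated otherwise, $|\mathcal S|\le M$ with $M\ge3$. The *regret* of $S$ is $\max_{S'\in\mathcal S}L(S')-L(S)$.

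**Assumption 1 (Bounded Specialization).** The law of $X$ given $A=a$ has a density $\lambda(x,a)\le\Gamma$ with respect to the law of $X$.

Random assignment is the case $\Gamma=1$. The density may vanish, so overlap is not required. For example, separate felony and misdemeanor benches that each hear half of the cases have $\Gamma=2$.

### 2.2 Reductions to Supervised Learning

The *pattern* of a region $S$ is the vector $(\mathbf 1_S(x_{aj}))_{a,j}\in\{0,1\}^n$.

**Definition 1 (Reduction).** A reduction is a randomized algorithm that sees the decisions, the residuals and the assignment of cases to agents. It accesses contexts and regions only through an oracle. Given weights $w\in\mathbb R^n$, the oracle returns a region in
$$\arg\max_{S\in\mathcal S}\ \sum_{a,j}w_{aj}\mathbf 1_S(x_{aj}),$$
and the reduction sees its pattern. Calls may be adaptive. The reduction outputs some of the returned regions, and must succeed however the oracle breaks ties.

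This oracle is exact empirical risk minimization over $\mathcal S$ for any loss that is a sum over cases. Our lower bounds also hold if the oracle can maximize the *average* of the weights over $S$, which is the region step as analyzed by Lim et al.

**Definition 2 (Shortlist).** A set $\mathcal L\subseteq\mathcal S$ is an $\epsilon$-shortlist if, for every grouping $G$,
$$\max_{S\in\mathcal L}Q(S,G)\ \ge\ \max_{S\in\mathcal S}Q(S,G)-\epsilon .$$

In particular, an $\epsilon$-shortlist contains a region of regret at most $\epsilon$. Our lower bounds use only this weaker property.

### 2.3 The Oracle Exponent

Fix $R,\beta,\epsilon,\Gamma$ and let $M\to\infty$. Call $\theta$ *achievable* if some reduction with $M^{o(1)}$ agents and $M^{\theta+o(1)}$ calls returns an $\epsilon$-shortlist of size $O(1)$, with probability at least $2/3$, for every class and population as in Section 2.1. Let $\theta^*$ be the infimum of the achievable values.

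**Theorem 1 (Oracle Exponent).** *Let $R\ge2$, $0<\beta\le1/2$, $0<\epsilon<1/4$ and $\Gamma\ge1$. Put*
$$D=1+(R-1)\,\frac{16\beta\epsilon^2}{1-\beta}.$$
*If $\beta=1/2$, then $\theta^*=1/D$. For every $\beta$,*
$$\frac{1-8\epsilon}{D}\ \le\ \theta^*\ \le\ \frac1D .$$

**Interpretation:** Consider the score $r\,(\mathbf 1_S(X)-\beta)$ of a case. For the hidden region of Section 4, with $L(S)=\epsilon$, two scores from the same agent have correlation $16\beta\epsilon^2/(1-\beta)$. Thus $D$ is the design effect of Kish (1965), the factor by which clustering inflates the variance of a mean. Exhaustive search amounts to guessing $\log_2M$ bits. A supervised learner divides this number of bits by the design effect, and essentially no more.

The underlying bounds also settle how long caseloads must be for a given budget when a single region is wanted.

**Corollary 1 (Caseload versus Computation).** *Fix $\beta$ and $\Gamma$.*

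*(i) Fix $\theta\in(0,1)$. As $M\to\infty$, the infimum of the regrets that can be guaranteed with probability $2/3$, using $M^{o(1)}$ agents and $M^{\theta+o(1)}$ calls, is*
$$\frac14\sqrt{\frac{(1-\beta)(1-\theta)}{\beta\,\theta\,R}}+O_{\beta,\theta}\!\left(\frac1R\right).$$
*For $\theta=1$ it is at most $1/(\beta R)$.*

*(ii) Fix $\epsilon\in(0,1/4)$ and allow any number of agents. Regret $\epsilon$ can be guaranteed with probability $2/3$ and $\mathrm{poly}(d)$ calls, for all classes of VC dimension $d$, if and only if $R=\Omega(d/\log d)$.*

In part (ii), the required caseload is within a logarithmic factor of the number of cases needed to fit a separate model from the class to each agent. Pooling agents removes that requirement statistically, but an efficient black-box method faces it again.

## 3 Identifying Regions with Few Oracle Calls

Section 3.1 describes the algorithm and Section 3.2 gives its guarantee. Section 3.3 treats caseloads that grow with the complexity of the class.

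### 3.1 Probing with Random Groupings

Give each agent an independent Gaussian weight, and score each region by its weighted sum of residuals. The score has larger variance on a heterogeneous region, so such a region occasionally crosses a threshold that ordinary regions almost never reach. The oracle can list the regions above the threshold.

This is enough to detect heterogeneity, but not to optimize it, because many suboptimal regions may also have large variance. We therefore keep a few heterogeneous regions as *anchors* and regress out the part of the variance that they explain.

Let $u_S=\mathbf 1_S-\beta$, and let $\hat{\mathbb P}$ be the empirical law of the contexts. Define
$$\hat V(u)=\frac1n\sum_{a,j}r_{aj}^2\,u(x_{aj})^2,\qquad \hat\Sigma(u)=\frac1n\sum_a\Big(\sum_j r_{aj}\,u(x_{aj})\Big)^2 .$$
These are second moments computed without and with clustering by agent. Given anchors $u_1,\dots,u_k$ and $\tau>0$, define the ridge residual and the *excess* by
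$$\operatorname{res}_F(u)=\min_{c\in\mathbb R^k}\Big\{F\Big(u-\sum_ic_iu_i\Big)+\tau\|c\|_2^2\Big\},\qquad e(u)=\operatorname{res}_{\hat\Sigma}(u)-\operatorname{res}_{\hat V}(u).$$
Let $c(u)$ be the minimizer for $F=\hat\Sigma$. These quantities depend on $u$ only through its $n$ sample values, and they have three properties that make the algorithm implementable:

- The vector $c(u)$ is linear in $u$.
- The form $\hat V+e=\operatorname{res}_{\hat\Sigma}+(\hat V-\operatorname{res}_{\hat V})$ is quadratic and nonnegative, so it is the variance of a Gaussian linear form.
- The quantity $\hat V(u_S)$ is affine in the pattern of $S$, because $u_S^2=(1-2\beta)\mathbf 1_S+\beta^2$.

**Algorithm 1 (Shortlisting regions with variation).**

*Input:* residuals; $M,\beta,\Gamma$; an exponent $\theta\in(0,1]$; tolerances $\eta,\delta\in(0,1)$. Set
$$\tau=\theta\Big(\frac{\beta\eta}4\Big)^2,\qquad k_0=\Big\lceil\frac{6R\Gamma}\tau\Big\rceil,\qquad \zeta=\frac\tau{2k_0^2},\qquad J=\Big\lceil7M^\theta\sqrt{\ln M}\,\ln\frac{4k_0}\delta\Big\rceil .$$
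Start with no anchors. A round with $k$ anchors proceeds as follows.

1. **Probe.** For each $v\in\tau\mathbb Z\cap(0,3]$, repeat $J$ times. Draw a fresh centered Gaussian linear form $\xi$ with $\operatorname{Var}\xi(u)=\hat V(u)+e(u)$. List, one at a time, a region for each distinct pattern that satisfies
$$\xi(u_S)\ \ge\ \sqrt{\frac{\ln M}{2v}}\,\big(v+\hat V(u_S)+\tau\big).\tag{2}$$
2. **Sweep.** For each $\gamma\in(\zeta\mathbb Z\cap[-1,1])^k$ and $q\in\tau\mathbb Z\cap[-1,1]$, call the oracle to maximize $\langle\gamma,c(u_S)\rangle-2q\,\hat{\mathbb P}(S)$.
3. **Update.** As soon as a region listed in step 1 or returned in step 2 has $e(u_S)>\tau$, append $u_S$ to the anchors and start a new round. If this does not happen, output the regions returned in step 2.

Inequality (2) is affine in the pattern. Its solutions can therefore be listed with $O(n)$ calls each, by the branching method of Lawler (1972).

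### 3.2 Guarantee

**Theorem 2 (Upper Bound).** *Suppose Assumption 1 holds, and put*
$$\epsilon_\theta=\frac14\sqrt{\frac{(1-\beta)(1-\theta)}{\beta\,\theta\,(R-1)}} .$$
*With a suitable $N=O(\ln M)$, the following hold with probability at least $1-\delta$.*

*(i) Algorithm 1 makes $O(M^\theta\ln^{3/2}M)$ calls and returns an $(\epsilon_\theta+\eta)$-shortlist of size $O(1)$.*

*(ii) With no further calls, one can select a member of regret at most $\epsilon_\theta+1/(\beta R)+2\eta$.*

*The implied constants depend only on $R,\beta,\Gamma,\theta,\eta,\delta$.*

The main step is a bound on the number of anchors that does not depend on $M$. Each anchor increases a ratio of two determinants by a fixed factor, and Assumption 1 bounds that ratio. Once probing finds no new anchor, the anchors explain every region's bias $b_S$ up to the permitted error. The sweep then solves a problem of bounded dimension.

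**Estimated Outcome Model:** Suppose the residuals use a model $\hat f$ with values in $[0,1]$, fitted on separate data. Then part (i) holds with $2\|\hat f-f\|_{L^2(\mathbb P)}/(\beta\sqrt\theta)$ added to the accuracy. No assignment probabilities need to be estimated.

### 3.3 Long Caseloads

The constants in Theorem 2 grow with $R$. For long caseloads, a simpler method gives the right order of the exponent uniformly in $R$: try every grouping of a small sample of agents.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Suppose Assumption 1 holds, $\mathcal S$ has VC dimension $d$, $0<\epsilon<1/4$ and $R\ge C/(\beta\epsilon)^2$. Let*
$$m=\Big\lceil C\,\frac{d/R+\Gamma}{(\beta\epsilon)^2}\Big\rceil .$$
*Then a reduction with $O(m/(\beta\epsilon)^2)$ agents and $O(2^m/\epsilon)$ calls returns a region of regret at most $\epsilon$ with probability at least $2/3$.*

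## 4 Lower Bounds

### 4.1 A Population with a Hidden Region

Let a context consist of $M$ independent Bernoulli$(\beta)$ attributes, and let $S_i=\{x:x_i=1\}$. This class has VC dimension $\lfloor\log_2M\rfloor$. Cases are assigned at random. Each agent has a uniform sign $\sigma$ and decides according to
$$\mathbb P(Y=1\mid x,\sigma)=\frac12+\frac{\alpha\sigma}2\cdot\frac{x_M-\beta}{1-\beta},\qquad 0<\alpha<1.\tag{3}$$
Every agent says yes half of the time, as if subject to a quota, and $f\equiv1/2$. On $S_M$, the two types say yes at rates $(1\pm\alpha)/2$. By (1), $L(S_M)=\alpha/4$ and $L(S_i)=0$ for $i<M$.

Put $\rho=\alpha^2\beta/(1-\beta)$ and
$$\kappa=\begin{cases}1+(R-1)\rho&\text{if }\beta=1/2,\\[2pt] (1+R\rho)/(1-\alpha)&\text{if }\beta<1/2.\end{cases}\tag{4}$$

**Theorem 3 (Lower Bound).** *Suppose a reduction makes at most $T$ calls and, on population (3), outputs a list containing $S_M$ with probability at least $2/3$. Then*
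$$T\ \ge\ \frac1{10}\left(\frac{M\,e^{-C\sqrt{\ln M}}}{\min(n,T)}\right)^{1/\kappa},\tag{5}$$
*where $C$ depends only on $\beta$. The same holds for a reduction that distinguishes population (3) from one in which all decisions are fair coin flips, with both error probabilities at most $1/3$.*

For fixed parameters, (5) gives $T\ge M^{1/\kappa-o(1)}$ when $N=M^{o(1)}$. For arbitrary $N$, it gives both $nT\ge M^{1/\kappa-o(1)}$ and $T\ge M^{1/(\kappa+1)-o(1)}$. The testing statement shows that the obstacle is not the requirement to output a member of $\mathcal S$.

The proof has three steps. First, $S_M$ can win a call only if its pattern lies in a halfspace that contains none of the other $M-1$ patterns. Second, such a halfspace has very small probability under the law of an ordinary pattern, however adaptively it was chosen. Third, by hypercontractivity, a halfspace of probability $p$ for an ordinary pattern has probability at most about $p^{1/\kappa}$ for the hidden one.

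### 4.2 Lack of Overlap

Objective (1) is identified however specialized the agents are. Efficient optimization, however, needs some restriction such as Assumption 1.

**Proposition 2.** *Let $\beta=1/2$, $0<\alpha\le1/2$ and $\epsilon<\alpha/4$, and drop Assumption 1. For every $M$ there are a class of $M$ regions and a population with the following property. For every $R$, any reduction that returns an $\epsilon$-shortlist with probability at least $2/3$ satisfies (5) with*
$$\kappa=1+\log_2\frac1{1-\alpha},$$
*with $2N$ in place of $n$, and with $C$ depending only on $\alpha$.*

The exponent is then $1-O(\epsilon)$ whatever the caseload.

## 5 Related Work

**Regions of Heterogeneity:** The problem, the objective and the idea of reducing to a supervised learner are due to Lim et al. (2021). Under their assumptions, an agent's average residual is informative about its group. Population (3) removes this information, so our lower bound is consistent with their theorem. We know of no earlier bounds on the oracle complexity of optimizing their objective for general populations.

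**Oracle Complexity in Learning:** Hazan and Koren (2016) show that an optimization oracle reduces the cost of online learning with $M$ experts to $\tilde\Theta(\sqrt M)$. Attias et al. (2025) trade mistakes against oracle calls. Closest in spirit are Golowich et al. (2024), who show under a cryptographic assumption that reinforcement learning in block MDPs does not reduce efficiently to regression, because the learner cannot pose an informative query. Rohatgi and Foster (2025) identify regression on *pairs* of contexts as the minimal oracle for exploration in such MDPs. Our lower bound concerns groups of any size, allows exact optimization with arbitrary weights, and comes with a matching algorithm.

**Learning from Small Batches:** Kong et al. (2020) study how batch sizes affect efficient learning of mixed linear regressions. Fish and Reyzin (2020) prove hardness results for learning from label proportions. Our final selection step is the standard combination of moment estimates and polynomial approximation, as in Tian et al. (2017).

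**Norm Maximization:** Maximizing the numerator of $L$ is a cut-norm problem over a restricted family of sets. Brieden et al. (2001) give dimension-dependent oracle bounds for norm maximization over convex bodies. Our probes use the Gaussian tail comparison behind approximate furthest-neighbor search (Indyk, 2003; Pagh et al., 2017). The anchors play the role of a weak regularity decomposition (Frieze and Kannan, 1999), and we count them with a determinant potential of the kind used for linear bandits (Dani et al., 2008). Proposition 1 adapts the exhaustive sampling of Arora et al. (1999).

**Random Polytopes and Hypercontractivity:** Dyer et al. (1992) described the convex hull of random binary vectors through large deviations of halfspaces. Our lower bound combines this viewpoint with the inequality of Bonami (1970) and Beckner (1975).

## 6 Discussion

We have measured how much a supervised learner helps in locating disagreement among decision-makers: it divides the exponent of exhaustive search by the design effect. Agents and caseloads therefore play different roles in the design of a study. For fixed accuracy, $O(\ln M)$ agents suffice statistically, while only longer caseloads make black-box search efficient in the worst case. A search that finds nothing is weak evidence of consistent practice when agents may differ in their priorities without differing in their overall rates.

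Some gaps remain. For $\beta<1/2$, our exponents match only up to the factor $1-8\epsilon$. With unlimited agents and calls charged independently of their size, our lower exponent is $1/(\kappa+1)$ in place of $1/\kappa$. Finally, the constants in Theorem 2 are large, and a practical version of the sweep remains to be developed.

## References

- S. Arora, D. Karger and M. Karpinski (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58.
- I. Attias, S. Hanneke and A. Ramaswami (2025). Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135.
- W. Beckner (1975). Inequalities in Fourier analysis. *Ann. of Math.* 102.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.
- A. Bonami (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20.
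- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits (2001). Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48.
- V. Dani, T. Hayes and S. Kakade (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- M. Dyer, Z. Füredi and C. McDiarmid (1992). Volumes spanned by random points in the hypercube. *Random Struct. Algorithms* 3.
- B. Fish and L. Reyzin (2020). On the complexity of learning from label proportions. arXiv:2004.03515.
- A. Frieze and R. Kannan (1999). Quick approximation to matrices and applications. *Combinatorica* 19.
- N. Golowich, A. Moitra and D. Rohatgi (2024). Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774.
- E. Hazan and T. Koren (2016). The computational power of optimization in online learning. *STOC*.
- P. Indyk (2003). Better algorithms for high-dimensional proximity problems via asymmetric embeddings. *SODA*.
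- L. Kish (1965). *Survey Sampling*. Wiley.
- W. Kong, R. Somani, Z. Song, S. Kakade and S. Oh (2020). Meta-learning for mixed linear regression. *ICML*.
- E. Lawler (1972). A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science* 18.
- J. Lim, C. X. Ji, M. Oberst, S. Blecker, L. Horwitz and D. Sontag (2021). Finding regions of heterogeneity in decision-making via expected conditional covariance. *NeurIPS*. arXiv:2110.14508.
- R. Pagh, F. Silvestri, J. Sivertsen and M. Skala (2017). Approximate furthest neighbor with application to annulus query. *Information Systems* 64.
- D. Rohatgi and D. Foster (2025). Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.
- K. Tian, W. Kong and G. Valiant (2017). Learning populations of parameters. *NeurIPS*.
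- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A: Proofs of Theoretical Results

Section A.1 analyzes Algorithm 1, and Section A.2 treats long caseloads. Sections A.3 and A.4 prove the lower bounds. Section A.5 deduces the results of Section 2.

### A.1 Proof of Theorem 2

We use the same letter for a quadratic form and its symmetric bilinear form. Let
$$V(u)=\mathbb E[r^2u(X)^2],\qquad K(u)=\mathbb E[b_u(A)^2],\qquad \hat K=\frac{\hat\Sigma-\hat V}{R-1}.$$
For $S,S'\in\mathcal S$, each of $\hat V(u_S,u_{S'})$, $\hat K(u_S,u_{S'})$ and $\hat{\mathbb P}(S)$ is an average of $N$ independent variables in $[-1,1]$. Their means are $V(u_S,u_{S'})$, $K(u_S,u_{S'})$ and $\mathbb P(S)$. Let $\mathcal E$ be the event that all of them are within $\zeta$ of their means. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $6M^2e^{-N\zeta^2/2}$, which is at most $\delta/4$ for a suitable $N=O(\ln M)$. We condition on a sample in $\mathcal E$.

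**Lemma 1.** *If the $V$-Gram matrix of $h_1,\dots,h_k$ is at most the identity, then $\sum_iK(h_i)\le\Gamma$.*

*Proof.* Let $m(x,a)=\mathbb E[r\mid x,a]$ and $s(x)=\mathbb E[r^2\mid x]$. By Jensen's inequality, $\mathbb E[m^2\mid X]\le s(X)$. Put $\psi_a(x)=m(x,a)\lambda(x,a)/s(x)$, with ratios read as zero where $s=0$. Then $b_h(a)=V(h,\psi_a)$ for almost every $a$. Bessel's inequality and Assumption 1 give
$$\sum_ib_{h_i}(a)^2\le V(\psi_a)=\int\frac{m^2\lambda^2}{s}\,d\mathbb P(x)\le\Gamma\,\mathbb E\Big[\frac{m^2}s\,\Big|\,A=a\Big].$$
Averaging over $a$ proves the lemma. ∎

**Lemma 2.** *Algorithm 1 appends fewer than $k_0$ anchors.*

*Proof.* Suppose it appends $k=k_0$ anchors, and use boldface for their Gram matrices. Let $F\in\{\hat V,\hat\Sigma\}$. By the Schur complement formula, the ratio of the $i$th to the $(i-1)$th leading principal minor of $\mathbf F+\tau I$ is $\tau+\operatorname{res}_F(u_i)$, computed with anchors $u_1,\dots,u_{i-1}$. When $u_i$ was appended, we had $e(u_i)>\tau$ and $\tau+\operatorname{res}_{\hat V}(u_i)\le2$. With $B=\hat{\mathbf V}+\tau I$, it follows that
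$$\frac{k\tau}3\le k\ln\Big(1+\frac\tau2\Big)\le\ln\frac{\det(B+(R-1)\hat{\mathbf K})}{\det B}\le(R-1)\operatorname{tr}(B^{-1}\hat{\mathbf K}).$$
The last step applies $\ln(1+x)\le x$ to eigenvalues. This is valid because $B+(R-1)\hat{\mathbf K}=\hat{\boldsymbol\Sigma}+\tau I$ is positive definite.

On $\mathcal E$, both $\hat{\mathbf K}-\mathbf K$ and $\hat{\mathbf V}-\mathbf V$ have operator norm at most $k\zeta\le\tau$. Hence $B\succeq\mathbf V$. Lemma 1, applied to the functions $h_i=\sum_j(B^{-1/2})_{ij}u_j$, gives $\operatorname{tr}(B^{-1}\mathbf K)\le\Gamma$. Since $\operatorname{tr}B^{-1}\le k/\tau$,
$$\operatorname{tr}(B^{-1}\hat{\mathbf K})\le\Gamma+k^2\zeta/\tau=\Gamma+\tfrac12 .$$
Thus $k\le3(R-1)(\Gamma+\frac12)/\tau<k_0$, a contradiction. ∎

**Lemma 3.** *In every round and for every $S\in\mathcal S$, we have $1+\|c(u_S)\|_1\le k_0$ and*
$$K\Big(u_S-\sum_ic_i(u_S)u_i\Big)\le\Delta(S)^2,\qquad\text{where }\ \Delta(S)^2:=\frac{e(u_S)}{R-1}+\tau .$$

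*Proof.* Write $c=c(u_S)$ and $h=u_S-\sum_ic_iu_i$. Comparison with $c=0$ gives $\tau\|c\|_2^2\le\hat\Sigma(u_S)\le R$. Hence $\|c\|_1\le\sqrt{k_0R/\tau}\le k_0/\sqrt6\le k_0-1$. Next,
$$\operatorname{res}_{\hat\Sigma}(u_S)=\hat V(h)+\tau\|c\|_2^2+(R-1)\hat K(h)\ge\operatorname{res}_{\hat V}(u_S)+(R-1)\hat K(h).$$
Finally, $K(h)\le\hat K(h)+\zeta(1+\|c\|_1)^2\le\hat K(h)+\tau$. ∎

**Counting the calls:** One call decides whether a given prefix extends to a pattern of $\mathcal S$ that satisfies (2). To do this, add sufficiently large positive or negative weights on the prefix coordinates and inspect the answer. Depth-first search over prefixes thus lists the first $m$ solutions, or finds that there are no more, with $O(1+nm)$ calls.

By the AM–GM inequality, the right side of (2) is at least $\sqrt{2(\hat V(u_S)+\tau)\ln M}$. If $e(u_S)\le\tau$, then $\xi(u_S)$ has variance at most $\hat V(u_S)+\tau$, so $S$ satisfies (2) with probability at most $1/M$. A probe stops at its first region with excess above $\tau$. It therefore lists at most two regions in expectation.

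There are at most $k_0$ rounds, each with at most $3J/\tau$ probes and $O(1)$ sweep calls. The expected number of calls is $O(nJ)=O(M^\theta\ln^{3/2}M)$. By Markov's inequality, a bound of the same order holds except with probability $\delta/4$.

**Bounding the final excess:** We claim that, except with probability $\delta/4$, the last round satisfies
$$e(u_S)<\Big(\frac1\theta-1\Big)\hat V(u_S)+\frac{2\tau}\theta\qquad\text{for all }S\in\mathcal S.\tag{6}$$
Suppose some $S$ violates (6) at the start of a round, and fix one such $S$. Then $e(u_S)>\tau$. Choose a grid value $v\in[\hat V(u_S)+\tau,\hat V(u_S)+2\tau]$. For this $v$, the right side of (2) is at most $\sqrt{2v\ln M}$, and $\operatorname{Var}\xi(u_S)\ge v/\theta$.

A standard Gaussian exceeds $x\ge0$ with probability at least $e^{-x^2/2}/(\sqrt{2\pi}(1+x))$. Taking $x=\sqrt{2\theta\ln M}$, each of the $J$ probes has $S$ as a solution with probability at least $M^{-\theta}/(7\sqrt{\ln M})$. If this happens, an anchor is appended. So the round is the last one with probability at most $\delta/(4k_0)$. A union bound over rounds proves the claim.

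**The output is a shortlist:** Assume (6). Since $|Q|\le1/4$, we may also assume $\epsilon_\theta<1/2$. Fix a grouping $G$ and let $\sigma=2G(A)-1$. Let $S^*$ maximize $Q(\cdot,G)$, with value $Q^*$ and mass $p=\mathbb P(S^*)$. Choose grid points $\gamma,q$ of the last sweep with
$$|\gamma_i-\mathbb E[\sigma b_{u_i}]|\le\zeta\ \text{ for all }i,\qquad Q^*-\epsilon_\theta-\tau<q\le Q^*-\epsilon_\theta .$$
The corresponding answer $\hat S$ maximizes
$$\Phi(S)=\langle\gamma,c(u_S)\rangle-2q\,\hat{\mathbb P}(S)+\beta\,\mathbb E[\sigma r],$$
because the last term does not depend on $S$. By (1), $2\mathbb P(S)Q(S,G)=\mathbb E[\sigma b_{u_S}]+\beta\,\mathbb E[\sigma r]$. Lemma 3 and the Cauchy–Schwarz inequality now give, for every $S$,
$$\big|\Phi(S)-2\mathbb P(S)\,(Q(S,G)-q)\big|\le\Delta(S)+(k_0+2)\zeta\le\Delta(S)+\tau.\tag{7}$$
Since $\mathbb E[r^2\mid X]\le1/4$, $p\ge\beta$ and $\beta\le1/2$,
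$$V(u_{S^*})\le\frac{(1-2\beta)p+\beta^2}4\le\frac{p^2(1-\beta)}{4\beta}.\tag{8}$$
Combining (6), (8) and $\mathcal E$ gives $\Delta(S^*)^2\le(2p\epsilon_\theta)^2+4\tau/\theta$. By (7),
$$\Phi(\hat S)\ge\Phi(S^*)\ge2p\epsilon_\theta-\Delta(S^*)-\tau\ge-3\sqrt{\tau/\theta}.$$
The region $\hat S$ was not made an anchor, so $\Delta(\hat S)\le\sqrt{2\tau}$. Applying (7) to $\hat S$ gives $2\mathbb P(\hat S)(Q(\hat S,G)-q)\ge-6\sqrt{\tau/\theta}$. Therefore
$$Q(\hat S,G)\ge Q^*-\epsilon_\theta-\tau-\frac3\beta\sqrt{\tau/\theta}\ge Q^*-\epsilon_\theta-\eta .$$
The output has at most $(3/\zeta)^{k_0}\cdot3/\tau$ regions. This proves (i).

**Selecting one region:** The Chebyshev series
$$|t|=\frac2\pi+\frac4\pi\sum_{i\ge1}\frac{(-1)^{i+1}T_{2i}(t)}{4i^2-1},$$
truncated at degree $R$, is a polynomial $\sum_{m\le R}s_mt^m$ within $2/(\pi R)\le1/R$ of $|t|$ on $[-1,1]$. The statistic
$$\sum_{m\le R}s_m\prod_{j=1}^m r_{aj}\mathbf 1_S(x_{aj})$$
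is bounded in terms of $R$ and has mean $\mathbb E\sum_ms_mb_S(A)^m$. Average it over agents and divide by $2\hat{\mathbb P}(S)$. By Hoeffding's inequality, with $N=O(\ln M)$ and outside an event of unconditional probability $\delta/4$, the result is within $1/(2\beta R)+\eta/2$ of $L(S)$ for all $S\in\mathcal S$. Selecting the member with the largest estimate proves (ii). ∎

**Estimated outcome model:** Let $r=Y-\hat f(X)$ and $\delta_f=\|\hat f-f\|_{L^2(\mathbb P)}$. Lemmas 1–3, the call count and (6) use only $|r|\le1$. The right side of (7) grows by at most $\delta_f$, and that of (8) by at most $\delta_f^2$. The lower bound on $2\mathbb P(\hat S)(Q(\hat S,G)-q)$ therefore falls by at most $3\delta_f/\sqrt\theta$, which gives the claim in Section 3.2.

### A.2 Proof of Proposition 1

Use the first $m$ agents. For every $\sigma\in\{\pm1\}^m$ and $q\in(\epsilon/4)\mathbb Z\cap[0,1/4]$, call the oracle to maximize
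$$\Phi(S)=\frac1{mR}\sum_{a\le m}\sum_j(\sigma_ar_{aj}-2q)\mathbf 1_S(x_{aj}).$$
Let $S^*$ maximize $L$, with an optimal grouping $G$. If the supremum is not attained, take $S^*$ arbitrarily close to it. One call has $\sigma_a=2G(a)-1$ for all $a\le m$, and $L(S^*)-\epsilon/4<q\le L(S^*)$. For this call, $\mathbb E\Phi(S)=2\mathbb P(S)(Q(S,G)-q)$.

Given the agents, the $mR$ cases are independent and their weights are bounded by 2. Symmetrization and the chaining bound for VC classes (Vershynin, 2018, Section 8.3) give
$$\mathbb E\sup_S\big|\Phi(S)-\mathbb E[\Phi(S)\mid\text{agents}]\big|=O\big(\sqrt{d/(mR)}\big).$$
The conditional mean equals $\int_S m^{-1}\sum_a\phi_a\,d\mathbb P$, where $\phi_a(x)=\mathbb E[\sigma_ar-2q\mid x,a]\,\lambda(x,a)$. The $\phi_a$ are independent and identically distributed elements of $L^2(\mathbb P)$, with squared norm at most $4\Gamma$. By the Cauchy–Schwarz inequality, the conditional mean deviates from $\mathbb E\Phi(S)$, uniformly in $S$, by at most $2\sqrt{\Gamma/m}$ in expectation.

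For large $C$, Markov's inequality gives $\sup_S|\Phi(S)-\mathbb E\Phi(S)|\le\beta\epsilon/4$ with probability at least $5/6$. The answer $\hat S$ to this call then has
$$L(\hat S)\ge Q(\hat S,G)\ge q-\epsilon/4\ge L(S^*)-\epsilon/2 .$$

To select among the answers, use fresh agents. Estimate $L(S)$ by averaging $|R^{-1}\sum_jr_{aj}\mathbf 1_S(x_{aj})|$ over them and dividing by twice the empirical mass of $S$. The average has bias at most $1/(2\sqrt R)$ as an estimate of $\mathbb E|b_S|$. By Hoeffding's inequality, $O(m/(\beta\epsilon)^2)$ fresh agents make all $O(2^m/\epsilon)$ estimates accurate to $\epsilon/5$ with probability at least $5/6$. The answer with the largest estimate has regret at most $\epsilon$. ∎

### A.3 Proof of Theorem 3

Let $\mu,\nu$ be finitely supported laws on $\mathbb R^n$, and let $\kappa\ge1$. Say that $\mu$ is *$\kappa$-dominated* by $\nu$ if $\operatorname{supp}\mu\subseteq\operatorname{supp}\nu$ and
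$$\mathbb E_\mu e^{\langle w,Z\rangle}\le\big(\mathbb E_\nu e^{\kappa\langle w,Z\rangle}\big)^{1/\kappa}\qquad\text{for all }w\in\mathbb R^n .$$
This property is preserved by products and by affine changes of coordinates.

In population (3), let $Z_i$ be the pattern of $S_i$, and recode the decisions as $y\in\{\pm1\}^n$. The patterns $Z_1,\dots,Z_{M-1}$ are independent with law $\nu=\mathrm{Bernoulli}(\beta)^{\otimes n}$, and they are independent of $(y,Z_M)$. The vector $y$ is uniform and independent of the agents' signs.

By Bayes' rule, the law $\mu_y$ of $Z_M$ given $y$ is a product over agents. Within one agent, it is generated by drawing a uniform sign $\sigma$ and then independent bits $z_j\sim\mathrm{Bernoulli}(\beta(1+\alpha\sigma y_j))$.

**Lemma 4.** *For every $y$, the law $\mu_y$ is $\kappa$-dominated by $\nu$, with $\kappa$ as in (4).*

*Proof.* It suffices to treat one agent. For positive functions $\phi_j$ on $\{0,1\}$, we show that
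$$\mathbb E\prod_{j=1}^R\phi_j(z_j)\le\prod_{j=1}^R\|\phi_j\|_\kappa,\tag{9}$$
where the norms are under Bernoulli$(\beta)$. Let $g_j(\sigma)=\mathbb E[\phi_j(z_j)\mid\sigma]$, so that the left side is $\mathbb E_\sigma\prod_jg_j(\sigma)$.

*The case $\beta=1/2$.* The two-point inequality of Bonami and Beckner states that $\|s+\alpha t\sigma\|_q\le\|s+t\sigma\|_p$ for real $s,t$ and a uniform sign $\sigma$, whenever $1<p\le q$ and $\alpha^2\le(p-1)/(q-1)$. With $q=R$ and $p=\kappa$, it gives $\|g_j\|_R\le\|\phi_j\|_\kappa$. Hölder's inequality gives $\mathbb E\prod_jg_j\le\prod_j\|g_j\|_R$, and (9) follows.

*The case $\beta<1/2$.* Write $\mathbb E_m$ for expectation over a sign of mean $m$. The Gibbs variational formula, Pinsker's inequality and Jensen's inequality give
$$\ln\mathbb E_\sigma\prod_jg_j\le\max_{|m|\le1}\Big\{\sum_j\ln\mathbb E_mg_j-\frac{m^2}2\Big\}.\tag{10}$$
For $z\sim\mathrm{Bernoulli}(\beta)$, we have $\mathbb E_mg_j=\mathbb E[\phi_j(z)(1+U)]$, where $U=\alpha my_j(z-\beta)/(1-\beta)$. Here $|U|\le\alpha$, $\mathbb EU=0$ and $\mathbb EU^2=m^2\rho$.

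Put $s=\kappa-1=(R\rho+\alpha)/(1-\alpha)$, so that the exponent conjugate to $\kappa$ is $1+1/s$. By Hölder's inequality and Taylor's theorem,
$$\ln\mathbb E_mg_j-\ln\|\phi_j\|_\kappa\le\frac{\ln\mathbb E(1+U)^{1+1/s}}{1+1/s}\le\frac{m^2\rho}{2s}\max_{|x|\le\alpha}(1+x)^{1/s-1}\le\frac{m^2\rho}{2s}\max\Big\{e^{\alpha/s},\frac1{1-\alpha}\Big\}.$$
We have $se^{-\alpha/s}\ge s-\alpha\ge R\rho$ and $s(1-\alpha)\ge R\rho$. The last expression is therefore at most $m^2/(2R)$. Summing over $j$ in (10) proves (9). ∎

In the next two lemmas, $\kappa\ge1$ is arbitrary. The law $\nu$ is any product of finitely supported laws on blocks of coordinates, in which every atom of every factor has mass at least $\beta$.

**Lemma 5.** *Let $\mu$ be $\kappa$-dominated by $\nu$, and let $B=2+\ln(1/\beta)$. If a halfspace $H$ has $\nu(H)\le e^{-t}$ with $t\ge1$, then*
$$\mu(H)\le\exp\Big(-\frac{t-5\sqrt{Bt}}\kappa\Big).$$

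*Proof.* Put $u=2\sqrt{Bt}$, so that $2u+1\le5\sqrt{Bt}$. We may assume that $t>2u+1$ and that $H$ meets $\operatorname{supp}\nu$. The support is finite, so on it $H$ is an upper level set of some injective linear score $\langle w,\cdot\rangle$.

Tilt $\nu$ by $e^{s\langle w,z\rangle}$ to obtain $\nu_s$. As $s$ runs from $0$ to $\infty$, the divergence $\mathrm{KL}(\nu_s\|\nu)$ moves continuously from $0$ to $-\ln\nu(z^*)$, where $z^*$ is the point of highest score. Since $z^*\in H$, this limit is at least $t$. Choose $s>0$ for which the divergence is $I=t-u-1$. The function $\ell=\ln(d\nu_s/d\nu)$ is affine and increasing in the score.

For every real $x$,
$$x^2\le(2+\max(x,0))(e^{-x}-1+x).$$
For $x\le0$ this follows from Taylor's theorem. For $x\ge0$ it is equivalent to $(2+x)e^{-x}\ge2-x$, which follows by differentiation.

Under $\nu_s$, the function $\ell$ is a sum of independent block terms $\ell_i\le\ln(1/\beta)$ with $\mathbb Ee^{-\ell_i}=1$. Hence $\mathbb E\ell_i^2\le B\,\mathbb E\ell_i$, and so $\operatorname{Var}_{\nu_s}\ell\le BI\le Bt$. Chebyshev's inequality gives $\nu_s(|\ell-I|\le u)\ge3/4$. Therefore
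$$\nu(\ell\ge I-u)\ge\tfrac34e^{-I-u}=\tfrac34e^{1-t}>\nu(H).$$
Upper level sets of one score are nested, so $H\subseteq\{\ell\ge I-u\}$ on the support. Domination gives $\mathbb E_\mu e^{\ell/\kappa}\le(\mathbb E_\nu e^\ell)^{1/\kappa}=1$. By Markov's inequality, $\mu(H)\le e^{-(I-u)/\kappa}=e^{-(t-2u-1)/\kappa}$. ∎

**Lemma 6.** *Let $Z_1,\dots,Z_{M-1}$ be independent with law $\nu$ on $\mathbb R^n$, and independent of $(y,Z_M)$. Suppose that the law of $Z_M$ given $y$ is always $\kappa$-dominated by $\nu$. An algorithm sees $y$ and makes at most $T$ adaptive calls. Each call returns the vector $Z_i$ that maximizes a chosen linear function, with ties going to the smallest index. Then index $M$ is ever selected with probability at most*
$$\frac18+T\left(\frac{e^{C\sqrt{\ln M}}\min(n,T)}M\right)^{1/\kappa},\tag{11}$$
*where $C$ depends only on $\beta$. If $Z_M$ has law $\nu$ and is independent of $y$, this probability is at most $T/M$.*

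*Proof.* Define the *reference run* by deleting $Z_M$ and keeping the same random seed. Let $H_t$ be the open halfspace of vectors that strictly beat the answer to its $t$th call. The true run selects index $M$ if and only if $Z_M\in\bigcup_tH_t$. Otherwise the two runs coincide. We bound $\nu(H_t)$ in two ways.

First, no $H_t$ contains any of $Z_1,\dots,Z_{M-1}$. Halfspaces in $\mathbb R^n$ have VC dimension $n+1$. By the $\varepsilon$-net theorem (Blumer et al., 1989), with probability at least $7/8$, every halfspace that misses these points has $\nu$-measure $O(n\ln M/M)$.

Second, consider the experiment in which $Z_M\sim\nu$ independently of everything else. The reference run has the same law as before. Let $E_i$ be the event that $Z_i$ strictly beats some answer in the run with $Z_i$ deleted. Deletion preserves the order of the other vectors, so all the $E_i$ have the same probability.

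If the true run never selects $i$, it coincides with the run without $Z_i$, and $E_i$ fails. Hence at most $T$ of the events $E_i$ occur, and
$$\mathbb E\,\nu\Big(\bigcup_tH_t\Big)=\mathbb P(E_M)\le\frac TM .$$
This proves the last assertion. It also shows that $\max_t\nu(H_t)\le8T/M$ with probability at least $7/8$.

Take the better of the two bounds. With probability at least $7/8$, all the $H_t$ have $\nu$-measure at most $p=C'\min(n,T)\ln M/M$, for an absolute constant $C'\ge1$. Given $y$, the vector $Z_M$ is independent of the reference run. If $p\le1/e$, Lemma 5 with $t=\ln(1/p)\le\ln M$ and a union bound over the calls give (11). If $p>1/e$, then (11) exceeds 1 for a suitable $C$. ∎

The proof uses only that the vectors that strictly beat a given answer form a halfspace. This also holds for the average of the weights over a region, because for a nonzero pattern $z$, the condition $\langle w,z\rangle/\langle\mathbf 1,z\rangle>c$ is equivalent to $\langle w-c\mathbf 1,z\rangle>0$. The empty pattern is ranked last.

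*Proof of Theorem 3.* Let the oracle break ties by smallest index. By Lemma 4, Lemma 6 applies. Write (11) as $1/8+\Lambda$. A reduction that outputs $S_M$ with probability at least $2/3$ must have $1/8+\Lambda\ge2/3$.

When all decisions are fair coin flips, $y$ is again uniform, and $Z_M\sim\nu$ independently of the rest. The reference run has the same law in both populations. The reduction's two views are therefore within total variation distance $1/8+\Lambda+T/M\le1/8+2\Lambda$. A successful test needs this distance to be at least $1/3$.

In either case $\Lambda\ge1/10$, which is (5). ∎

### A.4 Proof of Proposition 2

Let $t=(t_1,\dots,t_M)$ consist of independent pairs $t_i\in\{0,1\}^2$ in which each bit is fair. For $i<M$, the two bits differ with probability $1-\alpha$. For $i=M$, they always differ. A context is a pair $(t,s)$ with $s\in\{1,2\}$, and $S_i=\{(t,s):t_{i,s}=1\}$.

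An agent is a pair $(t,s_0)$, with $s_0\in\{1,2\}$ uniform and independent of $t$. It sees $(t,1)$ and $(t,2)$ equally often and decides $Y=\mathbf 1[s=s_0]$. Then $f\equiv1/2$, $\mathbb P(S_i)=1/2$ and $|b_{S_i}|=|t_{i,1}-t_{i,2}|/4$. Hence $L(S_M)=1/4$ and $L(S_i)=(1-\alpha)/4$ for $i<M$. Every $\epsilon$-shortlist must contain $S_M$.

Reveal all values of $s$ and $s_0$ to the reduction. Let $Z_i\in\{0,1\}^{2N}$ collect the pairs $t_i$ of the $N$ agents. Each call maximizes a linear function of $Z_i$, and revealing the whole winning vector only helps the reduction. The blocks of an ordinary $Z_i$ have atoms of mass at least $\alpha/2$. By Lemma 6, it remains to check domination for one agent.

Code the bits as $\pm1$, and for weights $(w_1,w_2)$ put $u=|w_1-w_2|$. Since $\cosh(\kappa(w_1+w_2))\ge1$ and $1-\alpha=2^{1-\kappa}$, it suffices to prove
$$(\cosh u)^\kappa\le2^{1-\kappa}\cosh(\kappa u)+1-2^{1-\kappa}\qquad(u\ge0,\ 1\le\kappa\le2).$$
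Equality holds at $u=0$. With $x=e^{-2u}$, the corresponding inequality between the derivatives in $u$ is
$$(1+x)^{\kappa-1}(1-x)\le1-x^\kappa .$$
This is an equality at $\kappa=1$ and at $\kappa=2$. The left side is convex in $\kappa$ and the right side is concave, so it holds on $[1,2]$. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* If $1/D<\theta\le1$, then $\epsilon_\theta<\epsilon$. Apply Theorem 2 with $\eta=\epsilon-\epsilon_\theta$ and $\delta=1/3$, stopping the algorithm if it exceeds its bound on the number of calls. This gives $\theta^*\le1/D$.

For the lower bound, population (3) has $\Gamma=1$. When $\alpha>4\epsilon$, every $\epsilon$-shortlist contains $S_M$, so Theorem 3 gives $\theta^*\ge1/\kappa$. Let $\alpha$ decrease to $4\epsilon$, at which point $D=1+(R-1)\rho$. If $\beta=1/2$, we obtain $\theta^*\ge1/D$. Otherwise, using $1+R\rho\le(1+\rho)D$ and $\rho\le\alpha$,
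$$\theta^*\ge\frac{1-\alpha}{(1+\alpha)D}\ge\frac{1-2\alpha}D=\frac{1-8\epsilon}D.\qquad∎$$

*Proof of Corollary 1.* (i) Let $\alpha_0=\sqrt{(1-\beta)(1-\theta)/(\beta\theta R)}$. The upper bounds follow from Theorem 2(ii) as $\eta\to0$, since $\epsilon_\theta=\alpha_0/4+O(R^{-3/2})$ and $\epsilon_1=0$.

For the lower bound, we may assume that $R$ is large enough that $\alpha_0<1-\theta$. Take $\alpha=\alpha_0(1-\alpha_0/(1-\theta))$. Then
$$R\rho=\frac{1-\theta}\theta\Big(1-\frac{\alpha_0}{1-\theta}\Big)^2<\frac{1-\theta-\alpha}\theta,$$
so $\kappa\le(1+R\rho)/(1-\alpha)<1/\theta$. By Theorem 3, no regret below $\alpha/4=\alpha_0/4-O(1/R)$ can be guaranteed.

(ii) If $R=\Omega(d/\log d)$, Proposition 1 applies for large $d$ with $m=O(\log d)$, and it uses $\mathrm{poly}(d)$ calls.

Conversely, use population (3) with $M=2^d$ and a fixed $\alpha\in(4\epsilon,1)$, so that $\kappa=O(R)$. Bounding $\min(n,T)$ by $T$ in (5) gives
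$$(\kappa+1)\ln(10T)\ge d\ln2-O(\sqrt d).$$
Thus $T=\mathrm{poly}(d)$ forces $R=\Omega(d/\log d)$, whatever the number of agents. ∎
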